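# A linearly convergent viscosity type projection method for pseudomonotone variational inequalities with an error bound and a finite-dimensional solution set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muangchoo proved that a viscosity version of Tseng's method converges strongly to a prescribed solution $u^*$ of a solvable variational inequality in a Hilbert space, when the operator is pseudomonotone, Lipschitz and sequentially weakly continuous. Unless $u^*$ is fixed by the viscosity mapping, the errors of that method are not even summable. We construct a method with the same limit under the same hypotheses. It converges R-linearly if, in addition, the solution set has finite dimension $d$ and the usual residual error bound holds with constant $\kappa$ on a suitable ball. The asymptotic convergence factor per evaluation of the data is at most $\exp(-c/(\kappa^2(d+1)))$, where $c>0$ is absolute. The space may be infinite-dimensional, and the method knows none of the problem's constants. We also prove that the order $1/d$ of the exponent is optimal among deterministic methods. All bounds count evaluations, not arithmetic operations.

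*2020 Mathematics Subject Classification:* 47J20, 47J25, 65K15, 90C60.

*Keywords:* Pseudomonotone operator, viscosity method, Tseng extragradient method, error bound, linear convergence.

## 1. Introduction

Let $\mathbb K$ be a nonempty closed convex subset of a real Hilbert space $\mathbb E$, and let $\mathcal G:\mathbb E\to\mathbb E$. We study the variational inequality problem

$$\text{find } u\in\mathbb K \text{ such that } \langle \mathcal G(u),v-u\rangle\ge0\quad\forall v\in\mathbb K. \tag{VIP}$$

For every $\rho>0$, its solution set $\Omega$ is the fixed point set of $P_{\mathbb K}(I-\rho\mathcal G)$, where $P_{\mathbb K}$ is the metric projection.

The extragradient method of Korpelevich [10] and its one-projection variant due to Tseng [24] converge weakly, under standard assumptions, to an unspecified point of $\Omega$. Moudafi's viscosity technique [14], combined with extragradient steps by Maingé [13], gives strong convergence and prescribes the limit. For a contraction $g$, this limit is the point

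$$u^*=P_\Omega(g(u^*)).$$

For example, $g=0$ selects the solution of least norm. Muangchoo [15] analyzed the following scheme of this kind, which we state without its stopping test.

**Algorithm A.** Take $u_0\in\mathbb K$, $\mu\in(0,1)$, $\rho_0>0$ and weights satisfying

$$\phi_n\in(0,1),\qquad \phi_n\to0,\qquad \sum_n\phi_n=\infty. \tag{1.1}$$

Iterate

$$\begin{cases}v_n=P_{\mathbb K}[u_n-\rho_n\mathcal G(u_n)],\\ t_n=v_n+\rho_n[\mathcal G(u_n)-\mathcal G(v_n)],\\ u_{n+1}=\phi_ng(u_n)+(1-\phi_n)t_n,\\ \rho_{n+1}=\min\{\rho_n,\ \mu\|u_n-v_n\|/\|\mathcal G(u_n)-\mathcal G(v_n)\|\},\end{cases}$$

where a quotient with zero denominator is read as $+\infty$.

By [15, Theorem 3.4], the sequences $u_n,v_n,t_n$ converge strongly to $u^*$ if $\Omega\ne\emptyset$ and $\mathcal G$ is pseudomonotone, Lipschitz and sequentially weakly continuous. The convergence is necessarily slow: if $g(u^*)\ne u^*$, then $\sum_n\|u_n-u^*\|=\infty$ for all admissible weights (Example 4.1).

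Three lines of earlier work bear on this difficulty.

* Under a residual error bound, extragradient methods without a viscosity term converge linearly to *some* solution [23]. This settles the case in which $\Omega$ is a point, but otherwise it does not select $u^*$.
* Rates for regularization methods that select a solution are studied in [20, 21] and, more recently, in [2, 4, 26]. The general rates are polynomial. Linear rates are available under weak sharpness, with a sufficiently small fixed regularization parameter [21]; compare [5]. Weak sharpness already fails for nontrivial linear equations.
* In $\mathbb R^m$, cutting plane methods with accuracy certificates converge linearly [16, 17]. Their exponents tend to zero as the *ambient* dimension $m$ grows, and they give no rate in infinite dimensions.

We show that, under the error bound, the relevant dimension is that of the solution set. Our Algorithm B has the following properties.

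1. It converges strongly to $u^*$ under the hypotheses of [15, Theorem 3.4].
2. Suppose that the error bound (B5) below holds with constant $\kappa$ and that $d=\dim\Omega<\infty$. Then the estimate $\hat u_N$ available after $N$ evaluations of $\mathcal G$, $P_{\mathbb K}$ and $g$ satisfies
$$\limsup_{N\to\infty}\|\hat u_N-u^*\|^{1/N}\le\exp\Big(-\frac{c}{\kappa^2(d+1)}\Big).$$
No weak sharpness, polyhedrality or weak continuity is needed. There is also a nonasymptotic bound (Theorem 3.5).
3. For fixed $\kappa\ge8$, no deterministic method improves the order $1/d$ of this exponent. If the assumption $d<\infty$ is dropped, no deterministic method converges linearly on all problems with an error bound (Theorem 3.7).

The first property preserves the known guarantee. The other two are, to our knowledge, new. The algorithm also computes centroids and solves convex programs in finite dimensions. We do not count this work, and we make no claim about running time or floating point behavior.

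Several ingredients are borrowed. We use the center of gravity method of Levin [11] and Newman [18], and the accuracy certificates of Nemirovski, Onn and Rothblum [16]. Building an affine hull from oracle answers is classical [7], as is safeguarding a fast step by a convergent one (see [22]). The main new device is a short trial run of Tseng's method, which either makes a low-dimensional certificate valid at $u^*$ or reveals a missing direction of $\Omega$. It is related in spirit to the perceptron improvement phase of [3]. The lower bound adapts the resisting oracles of [17] and the local smoothing idea of [9].

Section 2 lists the assumptions and auxiliary facts. Section 3 contains the algorithm, the convergence theorem and the lower bound. Section 4 gives examples.

## 2. Preliminaries

Conditions (B1)–(B3) are assumed throughout.

**(B1)** $\Omega\ne\emptyset$.

**(B2)** $\mathcal G$ is pseudomonotone on $\mathbb K$: for $x,y\in\mathbb K$, the inequality $\langle\mathcal G(x),y-x\rangle\ge0$ implies $\langle\mathcal G(y),y-x\rangle\ge0$.

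**(B3)** $\mathcal G$ is Lipschitz on $\mathbb E$ with constant $L>0$.

Under (B2) and (B3), Minty's lemma says that $x\in\mathbb K$ lies in $\Omega$ if and only if $\langle\mathcal G(y),y-x\rangle\ge0$ for all $y\in\mathbb K$. In particular, $\Omega$ is closed and convex. We write $\dim\Omega$ for the dimension of its affine hull.

Fix $u_0\in\mathbb E$, $\rho_0>0$ and a contraction $g:\mathbb E\to\mathbb E$ with constant $\xi\in[0,1)$. The operator $F=I-g$ is $2$-Lipschitz and $(1-\xi)$-strongly monotone. The unique fixed point $u^*$ of $P_\Omega\circ g$ satisfies

$$\langle F(u^*),q-u^*\rangle\ge0\quad\forall q\in\Omega. \tag{2.1}$$

Put

$$\underline\rho=\min\Big\{\rho_0,\frac1{4L}\Big\},\qquad R(x)=\|x-P_{\mathbb K}[x-\underline\rho\,\mathcal G(x)]\|,$$

$$D=\max\Big\{1+\|u_0-u^*\|,\ \frac{2\|F(u^*)\|}{1-\xi}\Big\},\qquad \mathbb B=\{x:\|x-u^*\|\le D\}.$$

The next two conditions are used only where stated.

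**(B4)** $x_k\rightharpoonup x$ implies $\mathcal G(x_k)\rightharpoonup\mathcal G(x)$.

**(B5)** There is $\kappa\ge1$ such that $\operatorname{dist}(x,\Omega)\le\kappa R(x)$ for all $x\in\mathbb B$.

**Lemma 2.1** (see [6]). *For $x,z\in\mathbb E$, the function $\rho\mapsto\|x-P_{\mathbb K}(x-\rho z)\|$ is nondecreasing on $(0,\infty)$.*

*Proof.* Let $\rho_1\le\rho_2$ and $a_i=x-P_{\mathbb K}(x-\rho_iz)$. The two projection inequalities give $\langle a_1/\rho_1-a_2/\rho_2,a_1-a_2\rangle\le0$. By the Cauchy–Schwarz inequality,
$$(\|a_1\|/\rho_1-\|a_2\|/\rho_2)(\|a_1\|-\|a_2\|)\le0,$$
which excludes $\|a_1\|>\|a_2\|$. □

The next lemma is a version of a known fact; compare [25] and [15, Lemma 3.3].

**Lemma 2.2.** *Assume (B4). If $x_k\rightharpoonup x$ and $R(x_k)\to0$, then $x\in\Omega$.*

*Proof.* For any $z\in\mathbb E$ and $v=P_{\mathbb K}[z-\underline\rho\,\mathcal G(z)]$, the projection inequality and (B3) give

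$$\langle\mathcal G(v),y-v\rangle\ge-(L+1/\underline\rho)R(z)\|y-v\|\quad\forall y\in\mathbb K. \tag{2.2}$$

Let $v_k$ correspond to $z=x_k$. Then $v_k\rightharpoonup x$, so $x\in\mathbb K$. Moreover, $\liminf_k\langle\mathcal G(v_k),y-v_k\rangle\ge0$ for all $y\in\mathbb K$.

Suppose that the corresponding upper limit is positive for some $\bar y\in\mathbb K$. For $y\in\mathbb K$ and $\tau\in(0,1)$, put $y_\tau=(1-\tau)y+\tau\bar y$. Then $\langle\mathcal G(v_k),y_\tau-v_k\rangle>0$ for infinitely many $k$, so (B2) gives $\langle\mathcal G(y_\tau),y_\tau-x\rangle\ge0$. Let $\tau\to0$ and apply Minty's lemma.

Otherwise $\langle\mathcal G(v_k),y-v_k\rangle\to0$ for every $y\in\mathbb K$. Subtracting the case $y=x$ and using (B4), we get $\langle\mathcal G(x),y-x\rangle=0$ for all $y\in\mathbb K$. □

For $\gamma>0$ define

$$\omega(\gamma)=\sup\{\langle F(u^*),u^*-x\rangle: x\in\mathbb B,\ R(x)\le\gamma\}\ge0.$$

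**Lemma 2.3.** *Every $x\in\mathbb E$ with $R(x)\le\gamma$ satisfies*

$$\langle F(x),x-u^*\rangle\ge\tfrac{1-\xi}{2}\|x-u^*\|^2-\omega(\gamma). \tag{2.3}$$

*Under (B4), $\omega(\gamma)\to0$ as $\gamma\to0$. Under (B5), $\omega(\gamma)\le\kappa D\gamma/2$.*

*Proof.* Strong monotonicity gives
$$\langle F(x),x-u^*\rangle\ge(1-\xi)\|x-u^*\|^2+\langle F(u^*),x-u^*\rangle.$$
The last term is at least $-\omega(\gamma)$ if $x\in\mathbb B$. If $x\notin\mathbb B$, it is at least $-\frac{1-\xi}2\|x-u^*\|^2$ by the definition of $D$. This proves (2.3).

The assertion under (B4) follows from weak sequential compactness of $\mathbb B$, Lemma 2.2 and (2.1). The assertion under (B5) follows because (2.1) gives $\langle F(u^*),u^*-x\rangle\le\|F(u^*)\|\operatorname{dist}(x,\Omega)$. □

**Lemma 2.4** (Grünbaum [8]). *Let $S\subset\mathbb R^k$ be a convex body. A closed half-space whose boundary passes through the centroid of $S$ contains at most the fraction $1-1/\mathrm e$ of its volume.*

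Finally, define the *thickness* of a list $Y=(y_0,\dots,y_k)$ of points of $\mathbb E$ by

$$\operatorname{th}(Y)=\min\Big\{\Big\|\sum_i\alpha_iy_i\Big\|:\ \sum_i\alpha_i=0,\ \sum_i\alpha_i^2=1\Big\},$$

with $\operatorname{th}(Y)=\infty$ if $k=0$. The thickness is positive exactly when the points are affinely independent. Deleting points does not decrease it. Moving every point by at most $\varepsilon$ decreases it by at most $\varepsilon\sqrt{k+1}$.

## 3. An accelerated viscosity method for pseudomonotone variational inequalities

An *evaluation* is one call to $\mathcal G$, $P_{\mathbb K}$ or $g$. The method stores one step size $\rho$, initially $\rho_0$, and uses two subroutines.

**Tseng step at $x$.** Compute $v=P_{\mathbb K}[x-\rho\mathcal G(x)]$. As long as $\rho\|\mathcal G(x)-\mathcal G(v)\|>\frac12\|x-v\|$, halve the stored $\rho$ and recompute $v$. Return $v$ and
$$t(x)=v+\rho[\mathcal G(x)-\mathcal G(v)],\qquad r(x)=\|x-v\|.$$
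The notation suppresses the dependence on the current $\rho$.

**Polishing $x$ to tolerance $\delta$.** Make a Tseng step at $x$. If $r(x)\le\delta$, return $x$. Otherwise replace $x$ by $t(x)$ and repeat.

The algorithm keeps a list $Y$ of approximate solutions and searches for $u^*$ in their affine hull. One pass through Steps 1–5 is called a *round*.

**Algorithm B.**

**Step 0.** Choose $u_0\in\mathbb E$, $\rho_0>0$ and weights satisfying (1.1). Set $Y=(u_0)$, $\eta=1$, $\ell=1$ and $n=0$.

**Step 1.** Put $\theta=2^{-\ell}$ and polish every member of $Y$ to tolerance $\theta^8\eta$. If now $\operatorname{th}(Y)<\eta$, *reset*: keep only the first member and set $\eta=1$. Write $Y=(y_0,\dots,y_k)$ and put
$$b=\frac1{k+1}\sum_iy_i,\qquad W=\operatorname{span}\{y_i-b\},\qquad M=\|F(b)\|+\frac2\theta,$$
$$S_0=\{z\in b+W:\|z-b\|\le1/\theta\}.$$

**Step 2.** For $i=1,2,\dots$, let $x_i$ be the centroid of $S_{i-1}$ in $b+W$, and make a Tseng step at $x_i$. Call $i$ *productive* if $r(x_i)\le4\theta^2$. Put
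$$c_i=\begin{cases}F(x_i)/M,& i\text{ productive},\\ (x_i-t(x_i))/\|x_i-t(x_i)\|,&\text{otherwise},\end{cases}$$
$$S_i=\{z\in S_{i-1}:\langle c_i,x_i-z\rangle\ge0\}.$$
End this loop as soon as $c_i\perp W$ or $i=8k\ell$.

**Step 3.** Choose $\lambda_i\ge0$ with $\sum_i\lambda_i=1$ such that
$$\sum_i\lambda_i\langle c_i,x_i-z\rangle\le\theta^2\quad\forall z\in S_0. \tag{3.1}$$
Let $\Lambda$ be the sum of the $\lambda_i$ over the productive indices.

**Step 4.** Put
$$w=-P_{W^\perp}\sum_i\lambda_ic_i,\qquad s=\theta^4\eta,\qquad\delta=\theta^8\eta.$$
Polish $b+sw$ to tolerance $\delta$, and call the result $y$.

**Step 5.** Make a Tseng step at $u_n$, obtaining $v_n$ and $t_n=t(u_n)$.

* If $\|y-b\|\le\theta^3s$ and $\Lambda>0$, *accept* the round: set
$$u_{n+1}=\frac1\Lambda\sum_{i\text{ productive}}\lambda_ix_i,\qquad\ell:=2\ell.$$
* Otherwise *reject* it: append $y$ to $Y$ and set
$$u_{n+1}=\phi_ng(u_n)+(1-\phi_n)t_n,\qquad\eta:=\delta,\qquad\ell:=\ell+1.$$

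Increase $n$ by one and return to Step 1.

We write $\ell_n$, $\theta_n=2^{-\ell_n}$ and $\eta_n$ for the values at the start of round $n$. Note that $\ell_n\ge n+1$ and $\eta_n\le1$.

**Lemma 3.1.**

(i) *The step size is always at least $\underline\rho$. It is halved at most $J=\log_2(\rho_0/\underline\rho)$ times in the whole run.*

(ii) *Every Tseng step satisfies $R(x)\le r(x)$ and $\frac12r(x)\le\|x-t(x)\|\le\frac32r(x)$. For all $q\in\Omega$,*
$$\|t(x)-q\|^2\le\|x-q\|^2-\tfrac34r(x)^2, \tag{3.2}$$
$$\langle x-t(x),x-q\rangle\ge\tfrac{\sqrt3}2r(x)\|x-t(x)\|. \tag{3.3}$$

(iii) *Polishing terminates and does not increase the distance to any point of $\Omega$. All polishing iterates in Algorithm B, and all the points $b$, lie in $\mathbb B$.*

(iv) *Under (B5), polishing a point of $\mathbb B$ to tolerance $\delta\le1$ takes $O(\kappa^2\log(2D/\delta))$ Tseng steps, with an absolute implied constant. The result is within $\kappa\delta$ of $\Omega$.*

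*Proof.* A halving can occur only when $\rho>1/(2L)$. This proves (i), and Lemma 2.1 then gives $R(x)\le r(x)$.

Write $t=t(x)$ and $r=r(x)$. We have $\|t-v\|\le r/2$, which gives the bounds on $\|x-t\|$. Since $x-t=(x-\rho\mathcal G(x)-v)+\rho\mathcal G(v)$, the projection inequality and (B2) give $\langle x-t,v-q\rangle\ge0$. Hence
$$\begin{aligned}\|t-q\|^2&=\|x-q\|^2-r^2+\|t-v\|^2-2\langle x-t,v-q\rangle\\&\le\|x-q\|^2-r^2+\|t-v\|^2,\end{aligned} \tag{3.4}$$
and (3.2) follows. In turn, (3.2) gives
$$2\langle x-t,x-q\rangle\ge\|x-t\|^2+\tfrac34r^2\ge\sqrt3\,r\|x-t\|.$$

The first sentence of (iii) follows from (3.2). Polishing and averaging do not increase the largest distance to $u^*$. The displacement $sw$ in round $n$ has norm at most $\theta_n^4$, because $\|c_i\|\le1$ by the choice of $M$. Since $\sum_n\theta_n^4<1$, the second sentence follows.

Under (B5), inequality (3.2) shows that each step multiplies $\operatorname{dist}(x,\Omega)^2$ by at most $1-3/(4\kappa^2)$. It also shows that $\frac34r(x)^2\le\operatorname{dist}(x,\Omega)^2$. This gives the count in (iv). The last assertion follows from (B5) and $R\le r$. □

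**Lemma 3.2.** *Weights satisfying (3.1) exist. Thus Algorithm B is well defined.*

*Proof.* If some $c_i\perp W$, put all the weight on that index. This covers the case $k=0$.

Otherwise $I=8k\ell$ proper cuts were made. Since $(1-1/\mathrm e)^2<1/2$, Lemma 2.4 gives
$$\operatorname{vol}S_I<2^{-4k\ell}\operatorname{vol}S_0.$$
Suppose that some $z\in S_0$ has $\langle c_i,x_i-z\rangle>\theta^2$ for all $i$. The set $z+\frac12\theta^3(S_0-z)$ lies in $S_0$ and within distance $\theta^2$ of $z$, so it lies in $S_I$. Its relative volume is $2^{-k(3\ell+1)}\ge2^{-4k\ell}$, a contradiction.

Therefore $\max_{z\in S_0}\min_i\langle c_i,x_i-z\rangle\le\theta^2$, and the minimax theorem gives (3.1). □

The next two lemmas treat the two outcomes of Step 4. Write $e=y-b$. Expanding $\|y-q\|^2\le\|b+sw-q\|^2$ and using $\|w\|\le1$, we obtain

$$\langle sw-e,q-b\rangle\le s^2/2\quad\forall q\in\Omega. \tag{3.5}$$

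**Lemma 3.3.** *Suppose that $\theta\le1/D$ and $\|e\|\le\theta^3s$ in round $n$. Then the round is accepted, and*
$$\tfrac{1-\xi}2\|u_{n+1}-u^*\|^2\le14\theta+\omega(4\theta^2). \tag{3.6}$$

*Proof.* Since $\|u^*-b\|\le D\le1/\theta$, inequality (3.5) gives
$$\langle w,u^*-b\rangle\le s/2+\theta^2\le2\theta^2.$$
The point $z=b+P_W(u^*-b)$ lies in $S_0$. By (3.1),
$$\sum_i\lambda_i\langle c_i,x_i-u^*\rangle=\sum_i\lambda_i\langle c_i,x_i-z\rangle+\langle w,u^*-b\rangle\le3\theta^2.$$
For a nonproductive index, (3.3) gives $\langle c_i,x_i-u^*\rangle\ge2\sqrt3\,\theta^2>3\theta^2$. Hence $\Lambda>0$, the round is accepted, and
$$\frac1\Lambda\sum_{i\text{ productive}}\lambda_i\langle F(x_i),x_i-u^*\rangle\le3\theta^2M.$$
Here $M\le\|F(u^*)\|+2D+2/\theta\le9/(2\theta)$. Apply (2.3) with $\gamma=4\theta^2$ to each productive $x_i$, and use convexity of $\|\cdot-u^*\|^2$. □

When (B5) holds and $d=\dim\Omega<\infty$, put

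$$\ell_*=\log_2\big(32\kappa D(d+2)\big).$$

Call round $n$ *late* if $\ell_n\ge\ell_*$, that is, if $\theta_n\le1/(32\kappa D(d+2))$. Every round after a late round is late.

**Lemma 3.4.** *Assume (B5) and $d=\dim\Omega<\infty$. In every late round, $k\le d$ at the end of Step 1. At most $d$ late rounds are rejected, and only finitely many resets occur.*

*Proof.* Consider a late round. At the end of Step 1 we have $\operatorname{th}(Y)\ge\eta$, and each $y_i$ is within $\kappa\delta$ of $\Omega$. If $k>d$, the projections of $y_0,\dots,y_{d+1}$ onto $\Omega$ have thickness at least $\eta-\kappa\delta\sqrt{d+2}>0$. They are then affinely independent, which is impossible. Thus $k\le d$.

Suppose that the round is rejected. Then $\|e\|>\theta^3s$ by Lemma 3.3. We first show that $e$ has a substantial component orthogonal to $W$.

By convexity, $\operatorname{dist}(b,\Omega)\le\kappa\delta=\kappa\theta^4s\le s/6$. Polishing does not increase the distance to $P_\Omega b$, so $\|e\|\le s+2\kappa\delta\le2s$. Hence $\|sw-e\|\le3s$. Taking $q=P_\Omega y_i$ in (3.5) and using $w\perp W$, we get
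$$-\langle e,y_i-b\rangle\le s^2/2+3s\kappa\delta\le s^2.$$
The numbers $\langle e,y_i-b\rangle$ sum to zero, so their absolute values sum to at most $2(k+1)s^2$.

Write $P_We=\sum_i\zeta_i(y_i-b)$ with $\sum_i\zeta_i=0$. The thickness bound gives $|\zeta_i|\le\|P_We\|/\eta$. Taking the inner product with $e$ yields
$$\|P_We\|\le2(k+1)s^2/\eta=2(k+1)\theta^4s.$$
With $h=\theta^3s/2$, it follows that
$$\|P_We\|\le h\le\|P_{W^\perp}e\|. \tag{3.7}$$

Next we bound the thickness of the enlarged list. Let $(\alpha_0,\dots,\alpha_k,\alpha)$ have sum zero and Euclidean norm one. Put $\beta_i=\alpha_i+\alpha/(k+1)$. Then $\sum_i\beta_i=0$ and
$$z:=\sum_i\alpha_iy_i+\alpha y=\sum_i\beta_iy_i+\alpha e.$$
Projecting onto $W^\perp$ and onto $W$, and using (3.7), gives
$$|\alpha|h\le\|z\|,\qquad\eta\|\beta\|_2\le\|z\|+|\alpha|h\le2\|z\|.$$
Since $h\le\eta$, we obtain $1\le\|\beta\|_2+2|\alpha|\le4\|z\|/h$. The enlarged list therefore has thickness at least $h/4=\delta/(8\theta)$.

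Each of its members is within $\kappa\delta$ of a point of $\Omega$. By Lemma 3.1(iii), all later polishing keeps that member within $2\kappa\delta$ of its present position. Until another point is appended, the thickness thus remains at least
$$\delta\Big(\frac1{8\theta}-2\kappa\sqrt{d+2}\Big)\ge\delta,$$
and $\delta$ is the new value of $\eta$.

By induction, no reset occurs after a late rejection. Each late rejection therefore lengthens the list permanently. Since $k\le d$ in all late rounds, there are at most $d$ late rejections. Finally, any two resets are separated by a rejection, so there are finitely many resets. □

Let $\hat u_N$ be the last iterate $u_n$ obtained within the first $N$ evaluations.

**Theorem 3.5.** *There are absolute constants $c,C>0$ such that Algorithm B has the following properties under (B1)–(B3).*

(a) *If (B4) or (B5) holds, then $u_n$, $v_n$ and $t_n$ converge strongly to $u^*=P_\Omega(g(u^*))$.*

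(b) *If (B5) holds and $d=\dim\Omega<\infty$, then*
$$\limsup_{N\to\infty}\|\hat u_N-u^*\|^{1/N}\le\exp\Big(-\frac c{\kappa^2(d+1)}\Big).$$

(c) *Under the hypotheses of (b), let $\varepsilon\in(0,1)$. Within*
$$2J+C\kappa^2\Big[(d+1)^3\log\frac1{(1-\xi)\varepsilon}+(d+\ell_*)^4\Big]$$
*evaluations, the algorithm completes an accepted round with $\|u_{n+1}-u^*\|\le\varepsilon$. All later accepted rounds satisfy the same error estimate.*

*Proof.* (a) Put $E_n=\|u_n-u^*\|^2$ and $r_n=\|u_n-v_n\|$. By Lemmas 2.3 and 3.3, $E_{n+1}\to0$ along the accepted rounds, if there are infinitely many. In a rejected round, (3.2) gives
$$\|u_{n+1}-u^*\|\le(1-(1-\xi)\phi_n)\|u_n-u^*\|+\phi_n\|F(u^*)\|\le\max\{\|u_n-u^*\|,D\}.$$
Hence $(u_n)$ is bounded.

In a rejected round we can write $u_{n+1}=\tilde u_n-\phi_nF(u_n)$, where $\tilde u_n=\phi_nu_n+(1-\phi_n)t_n$. Lemma 3.1 gives
$$\|\tilde u_n-u^*\|^2\le E_n-\tfrac34(1-\phi_n)r_n^2,\qquad\|\tilde u_n-u_n\|\le\tfrac32r_n.$$
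Expand the square and apply Young's inequality to the term $3\phi_nr_n\|F(u_n)\|$. For some $C_1$ and all large rejected $n$, we get
$$E_{n+1}\le E_n-\tfrac12r_n^2-2\phi_n\langle F(u_n),u_n-u^*\rangle+C_1\phi_n^2. \tag{3.8}$$

Fix $\varepsilon>0$, put $\varepsilon'=(1-\xi)\varepsilon/4$, and choose $\gamma>0$ with $\omega(\gamma)\le\varepsilon'$. If $E_n\ge\varepsilon$ and $r_n\le\gamma$, the inner product in (3.8) is at least $\varepsilon'$ by (2.3). If $r_n>\gamma$, the term $-r_n^2/2$ dominates the last two terms for large $n$. Thus, for all large $n$:

* an accepted round gives $E_{n+1}<\varepsilon$;
* a rejected round with $E_n\ge\varepsilon$ gives $E_{n+1}\le E_n-\varepsilon'\phi_n$;
* a rejected round with $E_n<\varepsilon$ gives $E_{n+1}<2\varepsilon$.

Since $\sum_n\phi_n=\infty$, we have $E_n<\varepsilon$ infinitely often. The three statements then give $E_n<2\varepsilon$ for all large $n$. Hence $u_n\to u^*$. By (3.2), $t_n\to u^*$ and $r_n\to0$, so also $v_n\to u^*$.

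(b) By Lemmas 2.3 and 3.3, every late accepted round satisfies
$$\|u_{n+1}-u^*\|^2\le\frac{30}{1-\xi}\,2^{-\ell_n}. \tag{3.9}$$
Halvings of the step size cost at most $2J$ evaluations in total, and we count them separately. Let $p_n$ be the length of $Y$ at the start of round $n$. This round polishes $p_n+1$ points and makes $O(p_n\ell_n)$ further evaluations. By Lemma 3.1(iv), its cost is
$$O\big(\kappa^2p_n[\ell_n+\log_2(D/\eta_n)]\big). \tag{3.10}$$
Here and below the implied constants are absolute.

By Lemma 3.4, all sufficiently late rounds are accepted and contain no reset. From then on $\eta_n$ is constant, $p_n\le d+1$ and $\ell_{n+1}=2\ell_n$. For all large $n$, the total cost of rounds $0,\dots,n+1$, including halvings, is therefore at most $C_2\kappa^2(d+1)\ell_n$, with $C_2$ absolute.

If $N$ is large and $u_{n+1}$ is the last iterate obtained within $N$ evaluations, it follows that $\ell_n\ge N/(C_2\kappa^2(d+1))$. Now (3.9) proves (b).

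(c) The update rule for $\eta$ gives $\log_2(1/\eta_n)\le8p_n\ell_n$. Let $n_*$ be the first late round. Then $n_*\le\ell_*$, and $p_n,\ell_n\le2\ell_*$ for $n\le n_*$. By (3.10), these rounds cost $O(\kappa^2\ell_*^4)$ in total.

For $n>n_*$ we have $p_n\le d+2$, so round $n$ costs $O(\kappa^2(d+1)^2\ell_n)$. Acceptance doubles $\ell$, and at most $d$ late rounds are rejected. Hence
$$\sum_{n_*<j\le n}\ell_j\le(d+2)\ell_n.$$

Put $\bar\ell=\ell_*+\log_2\big(30/((1-\xi)\varepsilon^2)\big)$. By (3.9), every accepted round with $\ell_n\ge\bar\ell$ has error at most $\varepsilon$. The first round with $\ell_n\ge\bar\ell$ has $\ell_n\le2\bar\ell$, so the first accepted one has $\ell_n\le2\bar\ell+d$. The total cost up to its end is
$$2J+O\big(\kappa^2\ell_*^4+\kappa^2(d+1)^3(\bar\ell+d)\big),$$
which gives (c). □

**Remark 3.6.** Suppose that $g\equiv u_0$, so that $u^*=P_\Omega u_0$, and let $V$ be a closed subspace with $\Omega+V=\Omega$. Then (b) and (c) hold with
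$$d=\dim\big(\Omega\cap(u_0+V^\perp)\big),$$
provided this number is finite and (B5) holds.

Indeed, (3.3) forces $x-t(x)\perp V$. By induction, all members of $Y$ and all $x_i$ lie in $u_0+V^\perp$, and all $c_i$ and $w$ lie in $V^\perp$. The projection $P_\Omega$ preserves $u_0+V^\perp$. The affine independence argument in Lemma 3.4, which is the only place where the meaning of $d$ is used, therefore applies within this slice. This covers every $\Omega$ that is the intersection of a closed affine subspace with finitely many closed half-spaces.

We turn to optimality. A *deterministic method* chooses each point at which it evaluates $\mathcal G$ as an arbitrary function of the earlier answers. It chooses its estimate $\hat u_N$ after $N$ such evaluations in the same way.

**Theorem 3.7.** *Let $\mathbb K=\mathbb E$ and $g=0$, where $\mathbb E=\mathbb R^d$ with $d\ge2$, or $\mathbb E=\ell^2$. For every deterministic method there is a monotone $1$-Lipschitz operator $\mathcal G$ such that $\Omega$ has nonempty interior, $\|u^*\|\le2$,*
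$$\operatorname{dist}(z,\Omega)\le2\|\mathcal G(z)\|\quad\forall z\in\mathbb E,$$
*and, for all $N\ge1$,*
$$\|\hat u_N-u^*\|\ge\begin{cases}10^{-5}d^{-2}\exp\big(-10N/(d-1)\big),&\mathbb E=\mathbb R^d,\\ 10^{-5}(2N)^{-9},&\mathbb E=\ell^2.\end{cases}$$

With $L=1$ and $\rho_0=1/4$, these problems satisfy (B1)–(B3) and (B5) with $\kappa=8$. In $\mathbb R^d$ they also satisfy (B4).

*Proof.* The notation in this proof is independent of that in Algorithm B. We let the method also query each of its estimates, so that $\hat u_N$ is query number $2N$.

Write $\mathbb E=X\times\mathbb R$, with $X=\mathbb R^{d-1}$ or $X=\ell^2$. Divide the queries into consecutive stages $j=0,1,\dots$ of lengths $m_j$. Take $m_j=d-1$ in the first case and $m_j=2^j$ in the second. Put
$$\sigma_j=\frac{100^{-j}}{300m_j},\qquad\tau_j=\frac{\sigma_j}{100m_j},\qquad\alpha_j=1+2^{-j}.$$

*Construction.* Start with $a_0=0\in X$ and $\beta_0=1$. At the beginning of stage $j$, define
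$$\Pi_j(x)=\beta_j-\langle a_j/\beta_j,x-a_j\rangle,\qquad U_j(x)=\Pi_j(x)+\sigma_j\|x-a_j\|_\infty,$$
$$\psi_{j,0}=U_j-2\sigma_j\tau_j.$$
Let $z=(x,y)$ be query $i\in\{1,\dots,m_j\}$ of this stage. Consider those of the first $m_j$ coordinate axes that have not yet been used in this stage. Among the signed unit vectors along them, choose $e_{j,i}$ to maximize $\langle e_{j,i},x-a_j\rangle$. This maximum is nonnegative. Define
$$\psi_{j,i}(\cdot)=\Pi_j(\cdot)+\sigma_j\Big(\langle e_{j,i},\cdot-a_j\rangle-\frac{i\tau_j}{4m_j}\Big).$$

The *pieces* of stage $j$ are the following functions of $(x,y)$:
$$\alpha_j(\psi_{j,0}(x)-y),\qquad\alpha_{j+1}(\psi_{j,i}(x)-y)\quad(1\le i\le m_j).$$
Let $H_{j,i}$ be the maximum of $0$ and all pieces defined so far, including those of earlier stages. Answer the query $z$ by $z-p$, where $p$ minimizes $\frac12H_{j,i}^2+\frac12\|\cdot-z\|^2$. At the end of the stage, put
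$$a_{j+1}=a_j-\tau_j\sum_ie_{j,i},\qquad\beta_{j+1}=\Pi_j(a_{j+1})-\tfrac34\sigma_j\tau_j.$$

*Estimates.* We have $\|a_j\|_1\le\sum_lm_l\tau_l\le10^{-4}$. By induction, $|\beta_{j+1}-\beta_j|\le\tau_j$ and $\beta_j\in[\frac12,\frac32]$. Consequently
$$\|a_{j+1}/\beta_{j+1}-a_j/\beta_j\|_1\le3m_j\tau_j=0.03\,\sigma_j,$$
and so
$$\big|\Pi_{j+1}(x)-\Pi_j(x)+\tfrac34\sigma_j\tau_j\big|\le0.03\,\sigma_j\|x-a_{j+1}\|_\infty. \tag{3.11}$$
Since $0.03\,\sigma_j+\sigma_{j+1}\le\sigma_j/12$, this gives
$$\begin{aligned}U_{j+1}(x)&\le\Pi_j(x)+\sigma_j\big(\tfrac1{12}\|x-a_j\|_\infty-\tfrac23\tau_j\big)\\&\le\max\{\psi_{j,0}(x),\ \Pi_j(x)-\tfrac12\sigma_j\tau_j\}\le U_j(x).\end{aligned} \tag{3.12}$$
For the middle inequality, distinguish whether $\|x-a_j\|_\infty\le2\tau_j$. As $\psi_{l,i}\le U_l$, it follows that $\psi_{l,i}\le U_j$ whenever $l\ge j$.

*The operator.* Let $H$ be the supremum of $0$ and all the pieces. Each $\psi_{j,i}$ is convex, $1$-Lipschitz and at most $U_0$. Thus $H$ is finite, convex and $3$-Lipschitz. Put
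$$\mathcal G=I-\operatorname{prox}_{H^2/2}.$$
This operator is monotone and $1$-Lipschitz, and its zeros are the minimizers of $H^2$ (see [1]). Hence $\Omega=\{H=0\}$. This set contains the epigraph of $U_0$, so it has nonempty interior.

For $p=\operatorname{prox}_{H^2/2}(z)$ we have $z-p\in H(p)\,\partial H(p)$. Every piece decreases at rate at least one in the last variable. Therefore $p+(0,H(p))\in\Omega$, and if $H(p)>0$, every element of $\partial H(p)$ has norm at least one. It follows that
$$\operatorname{dist}(z,\Omega)\le\|z-p\|+H(p)\le2\|\mathcal G(z)\|.$$

*The answers are values of $\mathcal G$.* Consider query $z=(x,y)$, number $i$ of stage $j$. Let $p=(x',y')$ be the point used in the answer, and put $\nu=H_{j,i}(p)$. Then $\|z-p\|\le3\nu$. Since $H\ge H_{j,i}$, it suffices to prove that every later piece is at most $\nu$ at $p$. All later pieces have multiplier at most $\alpha_{j+1}$.

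**Case 1:** $\nu\le\tau_j/(24m_j)$. Then $\|x-x'\|\le\tau_j/(8m_j)$. The choice of $e_{j,i}$ gives
$$\psi_{j,i'}(x')\le\psi_{j,i}(x')\quad(i'>i),\qquad\psi_{j,i}(x')\ge\Pi_j(x')-\tfrac12\sigma_j\tau_j.$$
Together with (3.12), this shows that every later function $\psi$ is at most $\max\{\psi_{j,0}(x'),\psi_{j,i}(x')\}$ at $x'$. Hence every later piece is at most $\nu$ at $p$.

**Case 2:** $\nu>\tau_j/(24m_j)$. Every later function $\psi$ is at most $U_j=\psi_{j,0}+2\sigma_j\tau_j$. At $p$, every later piece is therefore at most
$$\alpha_{j+1}\Big(\frac\nu{\alpha_j}+2\sigma_j\tau_j\Big)\le\nu-2^{-j-2}\nu+3\sigma_j\tau_j\le\nu,$$
because $\sigma_j\le2^{-j}/(288m_j)$.

*The solution of least norm.* Let $(a,\beta)=\lim_j(a_j,\beta_j)$. Then $\|a-a_{j+1}\|_\infty\le\tau_j/99$, so
$$\psi_{j,i}(a)\le\Pi_j(a)-\tfrac{98}{99}\sigma_j\tau_j\qquad(0\le i\le m_j).$$
Since $\Pi_l(a)\to\beta$, summing (3.11) gives
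$$\beta\ge\Pi_j(a)-\tfrac45\sum_{l\ge j}\sigma_l\tau_l\ge\Pi_j(a)-\tfrac9{10}\sigma_j\tau_j.$$
Thus $(a,\beta)\in\Omega$. For $(x,y)\in\Omega$, letting $j\to\infty$ in $y\ge\psi_{j,0}(x)$ gives $\langle a,x-a\rangle+\beta(y-\beta)\ge0$. Hence $u^*=P_\Omega0=(a,\beta)$, and $\|u^*\|\le2$.

*The error.* Query $i$ of stage $j$ satisfies $\langle e_{j,i},x-a_j\rangle\ge0$, whereas $\langle e_{j,i},a-a_j\rangle\le-\tau_j/2$. Its distance from $u^*$ is therefore at least
$$\frac{\tau_j}2=\frac{100^{-j}}{6\cdot10^4\,m_j^2}.$$
Query number $2N$ belongs to a stage with $j\le2N/(d-1)$ in the first case, and with $2^j\le2N$ in the second. Both bounds follow. □

## 4. Illustrations

The examples in this section are analytical.

**Example 4.1** (Algorithm A does not converge linearly). Assume (B1)–(B3) and $g(u^*)\ne u^*$. We claim that the iterates of Algorithm A satisfy
$$\sum_n\|u_n-u^*\|=\infty.$$
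We may assume that $u_n\to u^*$. The step sizes are nonincreasing and at least $\min\{\rho_0,\mu/L\}$, so $\mu\rho_n/\rho_{n+1}\le1$ for large $n$. Then $\|t_n-v_n\|\le\|u_n-v_n\|$. Inequality (3.4) holds for any step size, and it gives $\|t_n-u^*\|\le\|u_n-u^*\|$. Thus
$$\phi_n\|g(u_n)-t_n\|=\|u_{n+1}-t_n\|\le\|u_{n+1}-u^*\|+\|u_n-u^*\|.$$
Since $\|g(u_n)-t_n\|\to\|g(u^*)-u^*\|>0$, the claim follows from (1.1). In particular, the error is not $O(n^{-p})$ for any $p>1$.

**Example 4.2** (Affine problems on polyhedra). Let $\mathbb K\subset\mathbb R^m$ be a polyhedron, and let $\mathcal G$ be affine and satisfy (B1) and (B2). This includes the optimality systems of solvable linear and convex quadratic programs, and matrix games.

By [12, 19], there are $\kappa_0,\delta_0>0$ such that $\operatorname{dist}(x,\Omega)\le\kappa_0R(x)$ whenever $R(x)\le\delta_0$. Hence (B5) holds with $\kappa=\max\{1,\kappa_0,D/\delta_0\}$. Algorithm B converges R-linearly to $u^*$ for every contraction $g$. The size $m$ affects the guaranteed exponent only through $\kappa$ and $\dim\Omega$.

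**Example 4.3** (Constrained Fredholm equations). Let $\mathcal G(x)=Ax-f$, where $A$ is bounded, linear and monotone, with closed range and finite-dimensional kernel. For instance, $A$ may be the identity minus a compact integral operator of norm at most one on $L^2([0,1])$. Let $\mathbb K$ be any closed convex set containing a closed ball of radius $\tau>0$ about a zero $\bar x$ of $\mathcal G$. We verify (B5).

Let $x$ range over a bounded set, and put $v=P_{\mathbb K}[x-\underline\rho\,\mathcal G(x)]$. Monotonicity gives $\langle\mathcal G(v),\bar x-v\rangle\le0$. If $\mathcal G(v)\ne0$, take $y=\bar x-\tau\mathcal G(v)/\|\mathcal G(v)\|$ in (2.2). This gives $\|\mathcal G(v)\|=O(R(x))$. In particular,
$$\Omega=\mathbb K\cap(\bar x+\ker A),\qquad d=\dim\ker A.$$

Since $A$ has closed range, there is a zero $z$ of $\mathcal G$ with $\varepsilon:=\|z-v\|=O(R(x))$. If $\varepsilon=0$, then $v\in\Omega$. Otherwise the point
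$$\frac{\tau z+\varepsilon\bar x}{\tau+\varepsilon}=\frac{\tau v+\varepsilon\big(\bar x+\tau(z-v)/\varepsilon\big)}{\tau+\varepsilon}$$
belongs to $\Omega$ and is within $O(R(x))$ of $x$. This proves (B5).

Algorithm B therefore converges R-linearly for every contraction $g$, although the space may be infinite-dimensional and $\Omega$ need not be polyhedral.

## References

[1] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[2] R.I. Boţ, E. Chenchene and D.A. Hulett, *Regularized extragradient method for structured bilevel optimization in continuous and discrete time*, arXiv:2608.29181.

[3] J. Dunagan and S. Vempala, *A simple polynomial-time rescaling algorithm for solving linear programs*, Math. Program., **114** (2008), 101–114.

[4] P. Dvurechensky, A. Ebner, J.C. Schnebel, S. Shtern and M. Staudigl, *Stochastic variance reduced extragradient methods for solving hierarchical variational inequalities*, arXiv:2602.13510.

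[5] M.P. Friedlander and P. Tseng, *Exact regularization of convex programs*, SIAM J. Optim., **18** (2007), 1326–1350.

[6] E.M. Gafni and D.P. Bertsekas, *Two-metric projection methods for constrained optimization*, SIAM J. Control Optim., **22** (1984), 936–964.

[7] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[8] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math., **10** (1960), 1257–1261.

[9] C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity, **31** (2015), 1–14.

[10] G.M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Matecon, **12** (1976), 747–756.

[11] A.Yu. Levin, *On an algorithm for the minimization of convex functions*, Soviet Math. Dokl., **6** (1965), 286–290.

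[12] Z.-Q. Luo and P. Tseng, *Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem*, SIAM J. Optim., **2** (1992), 43–54.

[13] P.-E. Maingé, *A hybrid extragradient-viscosity method for monotone operators and fixed point problems*, SIAM J. Control Optim., **47** (2008), 1499–1515.

[14] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241** (2000), 46–55.

[15] K. Muangchoo, *A viscosity type projection method for solving pseudomonotone variational inequalities*, Nonlinear Funct. Anal. Appl., **26** (2021), 347–371.

[16] A. Nemirovski, S. Onn and U.G. Rothblum, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res., **35** (2010), 52–78.

[17] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

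[18] D.J. Newman, *Location of the maximum on unimodal surfaces*, J. ACM, **12** (1965), 395–398.

[19] S.M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Programming Stud., **14** (1981), 206–214.

[20] S. Sabach and S. Shtern, *A first order method for solving convex bilevel optimization problems*, SIAM J. Optim., **27** (2017), 640–660.

[21] S. Samadi and F. Yousefian, *Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities*, SIAM J. Optim., **35** (2025), 369–399.

[22] A. Themelis and P. Patrinos, *SuperMann: a superlinearly convergent algorithm for finding fixed points of nonexpansive operators*, IEEE Trans. Automat. Control, **64** (2019), 4875–4890.

[23] P. Tseng, *On linear convergence of iterative methods for the variational inequality problem*, J. Comput. Appl. Math., **60** (1995), 237–252.

[24] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., **38** (2000), 431–446.

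[25] P.T. Vuong, *On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities*, J. Optim. Theory Appl., **176** (2018), 399–409.

[26] *Fast diagonal methods for hierarchical variational inequalities*, preprint, arXiv:2612.45819.
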